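# A Critical Width for Whiteout: Wide ReLU Networks Become Constant When the Noise Is Switched Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteout trains a neural network (NN) under multiplicative Gaussian noise of variance $\sigma^2|w|^{-\gamma}+\lambda$. In linear models this amounts to an $l_{2-\gamma}$ penalty. We ask what a wide NN trained in this way computes once the noise is removed. For one hidden layer of $m$ ReLU nodes, the answer is governed by $\kappa=\sigma^4m^\gamma$. If $\kappa$ and $\lambda$ are small, the optimal networks fit the data without the noise. If $\gamma>0$ and $\kappa$ is large, they fit the data with the noise and are nearly constant without it. The critical width is therefore of order $\sigma^{-4/\gamma}$. For $\gamma\ge1$ the collapse is exact at finite width, and a network whose noisy population risk approaches the Bayes risk asymptotically predicts no better than a constant. For $\gamma=1$, gradient flow from a random start collapses as well. For leaky ReLU networks with $H$ hidden layers, a loss of order $1/m$ forces collapse when $\gamma>1-1/H$, and this threshold cannot be lowered.

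## I. Introduction

Noise injection involves two networks. The loss is minimized for a noisy network, and predictions are made by a noise-free network with the same weights. In the whiteout method of Li and Liu [1], the weights also set the noise level. A small weight $w$ transmits a signal of size $|w|$ and a fluctuation of the larger size $\sigma|w|^{1-\gamma/2}$. In a linear model the fluctuation is only a cost, which is why whiteout yields sparsity. A rectifier, however, can read the input from the amplitude of the fluctuation. We determine when training prefers this second way of transmitting the input.

### A. Existing work on noise injection and noise-free prediction

Dropout [2] acts as an adaptive $l_2$ penalty in generalized linear models [3]. Whiteout [1] and bridgeout [4] obtain $l_q$ penalties in that setting, and LeJeune et al. [5] give a general correspondence between adaptive dropout and penalties. Hidden layers complicate the picture. Helmbold and Long [6] showed that dropout noise can improve the fit of a ReLU network, and that the dropout loss is invariant under rescaling between layers. Ziyin et al. [7] proved that the predictive variance of optimized stochastic networks vanishes with the width. Chizat et al. [8] classified the large-width limits of dropout training.

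The closest work is that of Neklyudov et al. [9], to whom the idea of storing a predictor in the variances of the weights is due. They observed experimentally that variational dropout can converge to such *variance networks*, for which noise-free prediction fails. There the noise level is a trainable parameter that a Kullback–Leibler term pushes upward. Their theorem assumes that this level diverges and concludes that the weight means become irrelevant. A different degeneracy, in which the noisy mean prediction of a wide variational network ignores the data, is proved in [10]. We know of no earlier proof that minimizing a noisy data-fitting loss forces the noise-free network to be constant.

### B. Our contributions

1. We show that every member of the multiplicative whiteout family with $\sigma,\gamma>0$ collapses beyond a width of order $\sigma^{-4/\gamma}$. For small $\lambda$ it does not collapse below that order. The result covers all minimizing sequences of the exact loss (Theorem 1).
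2. We show that, for $\gamma\geq1$, unlimited data do not prevent the collapse (Corollary 1).
3. We prove collapse along gradient flow for the lasso exponent $\gamma=1$ (Theorem 2).
4. We find the threshold $\gamma=1-1/H$ for deep leaky ReLU networks (Theorem 3).

Section II fixes the setting. Sections III, IV and V treat minimizers, gradient flow and deep networks, and Section VI discusses the scope of the results. All proofs are in the appendices.

## II. Whiteout in ReLU Networks

### A. Multiplicative noise and loss functions

Let $\sigma>0$, $\lambda\ge0$, $\gamma\in[0,2)$ and $q=2-\gamma$. Multiplicative whiteout [1, Eqn (2)] multiplies the value sent along a connection of weight $w$ by an independent $N(1,\sigma^2|w|^{-\gamma}+\lambda)$ variable. Equivalently, it replaces each weight by
$$\tilde w=w+\sigma|w|^{q/2}Z+\sqrt\lambda\,wZ', \tag{1}$$
which also defines the noise at $w=0$. Throughout, the letters $Z$ denote independent standard Gaussians. Every layer of weights is perturbed and no bias is. The case $\gamma=0$ is non-adaptive Gaussian noise, included for comparison.

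The training data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$. We assume that all $x_{ij}\ne0$ and that the vectors $(x_{i1}^2,\dots,x_{ip}^2)$ are distinct. This holds almost surely for independent inputs with a density.

Until Section V, $\phi(u)=u_+$, and the noisy and noise-free networks are
$$F_\theta(x)=b_0+\sum_{k=1}^m\tilde a_k\,\phi(b_k+\tilde w_k\cdot x),\qquad f_\theta(x)=b_0+\sum_{k=1}^m a_k\,\phi(b_k+w_k\cdot x).$$

**Definition 1 (Loss functions, following [1]).** The noise-marginalized perturbed empirical loss (nm-pelf) is
$$L(\theta)=\frac1n\sum_{i}\mathrm E\,(F_\theta(x_i)-y_i)^2 .$$
The empirical loss (elf) is the same expression with $f_\theta$ in place of $F_\theta$. Their population versions are the fully marginalized loss (fm-pelf) and the ideal loss (ilf).

The infimum $L_m^*$ of $L$ at width $m$ need not be attained. We therefore work with *minimizing sequences*, for which $m$ is fixed and $L\to L_m^*$. We write $\operatorname{Lip}f$ for the Lipschitz constant of $f$ on the convex hull of the inputs, and $|\cdot|$ for the Euclidean norm.

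Positive constants $c,C$ may change from line to line. They depend on the data, on $\gamma$ and on an upper bound for $\lambda$, but **not on $\sigma$, $m$ or $\theta$**.

### B. Decomposition of the loss

Let $\|\cdot\|$ be the $L^2$ norm over the noise and a uniformly chosen training case. Put
$$\mu_k=b_k+w_k\cdot x,\quad X_k=\phi(b_k+\tilde w_k\cdot x),\quad M_k(x)=\mathrm EX_k(x),\quad r=b_0+\sum_ka_kM_k-y.$$
By independence,
$$L=\|r\|^2+\sum_kR_k,\qquad R_k=V_k+P_k, \tag{2}$$
where
$$V_k=a_k^2\big(\|X_k-M_k\|^2+\lambda\|X_k\|^2\big),\qquad P_k=\sigma^2|a_k|^q\|X_k\|^2 .$$
We call $R_k$ the *cost* of node $k$ and set $\tau_k=(P_k/\sigma^4)^{1/q}$. Node $k$ is *live* if $\mu_k(x_i)\ge0$ for some $i$. Only live nodes contribute to $f_\theta$ on the convex hull of the inputs.

## III. Collapse of the Minimizers

### A. Fitting the data through the noise

An example shows the mechanism. Take $\gamma=1$, $\lambda=0$, a scalar input $x>0$ and the target $y=x$. Give every node bias $0$, inner weight $\varepsilon^2/\sigma^2$ and outer weight $\sqrt{2\pi}/(m\varepsilon)$. As $\varepsilon\to0$, the mean of $F_\theta(x)$ tends to $x$ and its variance tends to $(\pi-1)x^2/m$. Meanwhile $f_\theta(x)=\sqrt{2\pi}\,\varepsilon x/\sigma^2\to0$.

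Any labels can be fitted in this way. For $\beta\in\mathbb R$ and $v\in[0,\infty)^p$, let
$$s_v(x)^2=\sum_jv_jx_j^2,\qquad G_{\beta,v}(x)=\mathrm E\,(\beta+s_v(x)Z)_+ .$$

**Lemma 1 (Interpolation by noise).** Let $\gamma>0$.

a) On any compact set where $x\mapsto(x_1^2,\dots,x_p^2)$ is injective, the $G_{\beta,v}$ span a dense subspace of the continuous functions.

b) For every $z\in\mathbb R^n$, integer $K\ge1$ and $\delta>0$, there are $nK$ nodes with $\sum a_kM_k=z$ on the data, $\sum V_k\le C\|z\|^2/K$ and $\sum P_k\le\delta$. In particular, $L_m^*\le C/m$ for $m\ge n$.

Appendix A contains the proof. A node that affects the noise-free network, on the other hand, has an unavoidable cost (Appendix B).

**Lemma 2 (Cost of a live node).**

a) For every $x$, $|M_k(x)-\phi(\mu_k(x))|^2\le\operatorname{Var}X_k(x)$.

b) If $\mu_k(x)\ge0$, then $\operatorname{Var}X_k(x)\ge\frac12\Pr(Z\ge1)\,\sigma^2\sum_j|w_{jk}|^qx_j^2$.

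c) A live node has $|a_k||w_k|\le C\tau_k$. Hence $\operatorname{Lip}f_\theta\le C\sum_{k\text{ live}}\tau_k$.

d) Let $u_k=\max_i\phi(\mu_k(x_i))-\min_i\phi(\mu_k(x_i))$. If $\gamma\ge1$, then $|a_k|u_k\le C\sigma^{-4/\gamma}R_k$.

### B. The critical width

To obtain exact collapse at the right width, we need two further facts. The first is that a nearly optimal network has no expensive node (Appendix C).

**Lemma 3 (Even distribution of cost).** Let $\gamma>0$, $m\ge C$ and $L(\theta)\le L_m^*+m^{-2}$. If $\gamma\ge1$, assume also that $\sigma^4m^\gamma\ge C$. Then $\|r\|\le C/m$, and $R_k\le C/m^2$ for every $k$.

The second is that $P_k$ can be reduced with little effect on the rest of the loss (Appendix D). The main tool is a rescaling that weakens the signal entering a node and preserves the effect of its adaptive noise.

**Lemma 4 (Descent at a live node).** Let $\gamma>0$, let node $k$ be live and let $0<\eta\le1/2$. There is a $\theta'$ with $|\theta'-\theta|\le C\eta|\theta|$ and
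$$L(\theta')\le L(\theta)-c\eta\sigma^4\tau_k^q+C\eta\big(\|r\|+\sqrt{V_k}\big)\tau_k+C\eta^2\tau_k^2. \tag{3}$$

**Theorem 1 (Critical width of whiteout).** Let $m\ge C$ and $\kappa=\sigma^4m^\gamma$. The following hold along every minimizing sequence at width $m$.

a) If $\gamma\in[0,2)$ and $\sqrt\kappa+\lambda\le c$, then $\limsup\|f_\theta-y\|^2\le C(\sqrt\kappa+\lambda)$.

b) If $\gamma\in(0,1)$, then $\limsup\operatorname{Lip}f_\theta\le C\kappa^{-1/(1-\gamma)}$.

c) If $\gamma\in[1,2)$ and $\kappa\ge C$, then $\operatorname{Lip}f_\theta\to0$.

The theorem is proved in Appendix E. In case c) the nm-pelf tends to a value at most $C/m$, while the elf is asymptotically at least the sample variance of the labels. For $\gamma=0$ the quantity $\kappa$ does not depend on $m$, so with small noise part a) applies at all large widths. The collapse is thus caused by the adaptivity of the noise.

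**Remark 1.** A sufficiently large fixed bound on the individual parameters does not prevent asymptotic collapse. Fix $\sigma$ and take $\varepsilon=1/m$ in Appendix A. All parameters are then $O(1)$ and $L=O(1/m)$. By Lemma 2c) and Hölder's inequality, any network with such a loss has $\operatorname{Lip}f_\theta=O(m^{-\min(\gamma,1)/q})$.

### C. The population loss

**Corollary 1 (Optimal fm-pelf forces a trivial ilf).** Fix $\sigma>0$, $\lambda\ge0$ and $\gamma\in[1,2)$. Let $(x,y)$ be random, with $x$ in a compact subset of $(0,\infty)^p$ and $\mathrm Ey^2<\infty$. The infimum of the fm-pelf over all widths is the Bayes risk $\mathrm E\operatorname{Var}(y\mid x)$. Along every sequence of networks approaching this infimum,
$$\liminf\ \mathrm E\,(f_\theta(x)-y)^2\ \ge\ \operatorname{Var}y .$$

See Appendix F for the proof. There is no conflict with [1, Theorem 3], which assumes that the largest noise variance tends to zero. That hypothesis excludes the small weights used here.

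## IV. Collapse along Gradient Flow

Let $\gamma=1$. Since $L$ is continuous but not smooth, we define gradient flow by minimizing movements [11]. For a step $h>0$, choose
$$\theta^{j}\in\arg\min_\theta\Big\{L(\theta)+\frac{|\theta-\theta^{j-1}|^2}{2h}\Big\},\qquad\theta^0=\theta_0. \tag{4}$$
A *gradient flow* $(\theta_t)$ is any locally uniform limit of $t\mapsto\theta^{\lceil t/h\rceil}$ along a sequence $h\to0$. One exists from every initial point, and $L$ is non-increasing along it (Appendix G).

**Theorem 2 (Collapse during training).** Fix $\gamma=1$, $\sigma>0$ and $\lambda\ge0$.

a) At any width, a gradient flow that reaches $L<c\sigma^8$ satisfies
$$\frac1T\int_0^T\operatorname{Lip}f_{\theta_t}\,dt\to0\qquad(T\to\infty).$$

b) Initialize $a=0$ and $b_0=0$. Draw the $(w_k,b_k)$ independently from a fixed law with full support, such as a Gaussian. Fix $\epsilon,t_0>0$. With probability tending to one as $m\to\infty$, every gradient flow satisfies $L(\theta_t)\le\epsilon$ and $\operatorname{Lip}f_{\theta_t}\le\epsilon$ for all $t\ge t_0$, as well as the conclusion of a).

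The proof is in Appendix G. For part b) it borrows the idea, familiar from lazy training [12], that a wide network can fit the data before its inner weights have moved far.

## V. Collapse in Deep Networks

Now let $\phi(u)=\max(u,\alpha u)$ with $0<\alpha<1$. The network has $H\ge1$ fully connected hidden layers of width $m\ge n$ and a linear output node. Constants may also depend on $H$ and $\alpha$. Put
$$\kappa_H=\sigma^{2H+2}\,m^{1-H(1-\gamma)_+}.$$

**Theorem 3 (Threshold in $\gamma$ at every depth).** Let $\gamma\in(0,2)$.

a) $L_m^*\le C/m$.

b) For every $\theta$, the Lipschitz constant of $f_\theta$ on all of $\mathbb R^p$ is at most $C\,(mL(\theta)/\kappa_H)^{1/q}$.

c) Let $\gamma<1-1/H$, $\lambda=0$, $p=1$ and $y_i=x_i>0$. For fixed $\sigma$ and $m\to\infty$, there are networks with $L=o(1/m)$ and $f_\theta(x)=x$ for all $x>0$.

Appendix H gives the proof. Suppose that $\sigma$ is fixed and $\gamma>1-1/H$. By b), every sequence of networks with loss $O(1/m)$ has Lipschitz constants tending to zero. By a), this includes all networks within $O(1/m)$ of the optimum. Part c) shows that a loss of this order does not force collapse for smaller $\gamma$. The lasso exponent is above the threshold at every depth.

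## VI. Discussion

The sparsity penalty of whiteout charges a network for transmitting the input through the means of its weights. Transmission through the noise amplitude costs only $O(1/m)$, so a sufficiently wide network prefers it. Neither the noisy training loss nor the noisy population loss reveals the change. To keep $\kappa$ bounded, $\sigma^2$ must decrease at least as fast as $m^{-\gamma/2}$.

The results concern squared loss, multiplicative noise and piecewise linear activations. Additive noise at the inputs has an amplitude independent of $x$, so this mechanism does not apply to it. The constants in Theorem 1 depend on the data and may be large. The theorem therefore gives the scaling of the critical width and not its numerical value. It does not contradict the experiments in [1], which used sigmoid nodes or small cross-validated noise levels, and we have run no experiments of our own.

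We have not determined whether the exponent in Theorem 1b) is optimal, or whether Theorem 3 extends to $\alpha=0$. Theorem 2 concerns the marginalized loss, and the corresponding statement for stochastic backpropagation remains open.

## Appendix A. Proof of Lemma 1

a) Since $\int e^{-\beta}(\beta+u)_+\,d\beta=e^u$, we have
$$\int e^{-\beta}G_{\beta,v}(x)\,d\beta=\exp\big(s_v(x)^2/2\big).$$
By Fubini's theorem, a finite signed measure that annihilates all the $G_{\beta,v}$ annihilates these exponentials. Their span is an algebra that contains the constants and separates points. The measure is therefore zero by Stone–Weierstrass, and density follows from Hahn–Banach.

b) Given $(\beta,v)$, consider the node with
$$b=\varepsilon\beta,\qquad w_j=(\varepsilon^2v_j/\sigma^2)^{1/q}.$$
Since $q<2$, we have $w_j/\varepsilon\to0$ as $\varepsilon\to0$. By (1),
$$X/\varepsilon\to\phi\Big(\beta+\sum_j\sqrt{v_j}\,x_jZ_j\Big) \tag{5}$$
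in $L^2$, uniformly for bounded $x$. In particular $M/\varepsilon\to G_{\beta,v}$.

By a), we can fix $n$ pairs $(\beta_l,v_l)$ whose functions $G$ form a basis of $\mathbb R^n$ on the data. For all small $\varepsilon$, how small depending on $\sigma$, we then have $\|X_l\|\le C\varepsilon$ and $z=\sum_l\zeta_lM_l/\varepsilon$ with $|\zeta_l|\le C\|z\|$. Take $K$ copies of node $l$, each with outer weight $\zeta_l/(K\varepsilon)$. Then
$$\sum V_k\le C\|z\|^2/K,\qquad\sum P_k\le C\sigma^2\|z\|^qK^{1-q}\varepsilon^\gamma .$$
The second bound tends to zero with $\varepsilon$. For the last claim, take $z=y$ and $K=\lfloor m/n\rfloor$, and give unused nodes outer weight zero. ∎

## Appendix B. Proof of Lemma 2

We drop the index $k$. At a fixed $x$, the variable $X$ has the law of $\phi(\mu+sZ)$, where $s^2\ge\sigma^2\sum_j|w_j|^qx_j^2$.

a) The number $\phi(\mu)$ is a median of $X$. Hence
$$|M-\phi(\mu)|\le\mathrm E|X-\phi(\mu)|\le\mathrm E|X-M|\le\sqrt{\operatorname{Var}X}.$$

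b) If $\mu\ge0$, then $\Pr(X\ge\mu+s)\ge\Pr(Z\ge1)$ and $\Pr(X\le\mu)\ge1/2$. Now use $\operatorname{Var}X=\frac12\mathrm E(X-X')^2$ for an independent copy $X'$.

c) All $x_{ij}$ are nonzero, so b) shows that a live node satisfies
$$\|X\|^2\ge\|X-M\|^2\ge c\sigma^2|w|^q. \tag{6}$$
Thus $P\ge c\sigma^4(|a||w|)^q$. The node contributes at most $|a||w|$ to $\operatorname{Lip}f_\theta$.

d) We may assume that the node is live. We have $u\le C|w|$, and Jensen's inequality gives $u\le\max_iM(x_i)\le C\|X\|$. Put $t=|a|u$. By (6) and the arithmetic–geometric mean inequality,
$$R\ge c\big(\sigma^2a^2u^q+\sigma^2|a|^qu^2+\sigma^4t^q\big)\ge c\big(\sigma^2t^{1+q/2}+\sigma^4t^q\big).$$
If $t\ge\sigma^{4/\gamma}$, then $\sigma^2t^{1+q/2}\ge\sigma^{4/\gamma}t$. If $t\le\sigma^{4/\gamma}$, then $\sigma^4t^q\ge\sigma^{4/\gamma}t$, because $q\le1$. ∎

## Appendix C. Proof of Lemma 3

Lemma 1 gives $L(\theta)\le C/m$. We compare $\theta$ with other networks of the same width, none of which can have loss below $L(\theta)-m^{-2}$.

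*Step 1: freeing nodes.* We use Carathéodory's argument. Fix $k$ and an integer $S\ge1$ with $N=2(S+n+1)\le m-1$. Let $I$ consist of the $N$ cheapest nodes other than $k$. Their total cost is at most $CS/m^2$. The polytope
$$\Big\{\xi\in[0,2]^I:\ \sum_{l\in I}\xi_la_lM_l=\sum_{l\in I}a_lM_l\ \text{on the data},\quad\sum_{l\in I}\xi_l=N\Big\}$$
contains the all-ones vector and has $n+1$ equality constraints. At a vertex, at most $n+1$ coordinates lie in $(0,2)$ and at most $N/2$ equal $2$. So at least $S$ coordinates vanish.

Replace $a_l$ by $\xi_la_l$ for such a vertex. This preserves $r$ and node $k$, and multiplies each cost by at most $4$. We have thus freed $S$ nodes for other use, while increasing the loss by at most $CS/m^2$.

*Step 2: the residual.* Free $n$ nodes and fill them by Lemma 1b), with $K=1$ and $z=-\vartheta r$. Letting $\delta\to0$ gives
$$(2\vartheta-\vartheta^2-C_1\vartheta^2)\|r\|^2\le C/m^2,$$
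where $C_1$ is the constant of that lemma. The choice $\vartheta=1/(1+C_1)$ yields $\|r\|\le C/m$.

*Step 3: the costs when $q>1$.* Free one node and replace node $k$ by two copies with outer weight $a_k/2$. Their total cost is $V_k/2+2^{1-q}P_k\le2^{1-q}R_k$. Hence $(1-2^{1-q})R_k\le C/m^2$.

*Step 4: the costs when $q\le1$.* Put $A=m^2R_k\le Cm$ and $z=a_k\big(M_k-\phi(\mu_k(x_1))\big)$. With $\kappa=\sigma^4m^\gamma$, Lemma 2a) and d) give
$$m\|z\|\le m\sqrt{V_k}+m|a_k|u_k\le\sqrt A+C\kappa^{-1/\gamma}A .$$
For an integer $1\le K\le m/(4n)$, free $nK$ nodes. Delete node $k$, add $a_k\phi(\mu_k(x_1))$ to $b_0$, and represent $z$ on the freed nodes by Lemma 1b). The residual is unchanged, so $R_k\le C\|z\|^2/K+CK/m^2$. Therefore
$$A\le C_2\,\frac{A+\kappa^{-2/\gamma}A^2}{K}+C_2K. \tag{7}$$
Choose a constant $0<\vartheta\le1/(4C_2)$ so small that the bound $A\le Cm$ implies $\vartheta A\le m/(4n)$. If $\vartheta A<1$, we are done. Otherwise take $K=\lfloor\vartheta A\rfloor\ge\vartheta A/2$ in (7), which gives
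$$A\le\frac{2C_2}\vartheta+\frac{2C_2}\vartheta\kappa^{-2/\gamma}A+\frac A4 .$$
For $\kappa$ above a constant, the middle term is at most $A/4$. Then $A\le4C_2/\vartheta$. ∎

## Appendix D. Proof of Lemma 4

Drop the index $k$, and put $u=1-\eta$ and $q_0=\min(q,1)$. By (1), $X=\phi(b+W+Y)$, where
$$W=\sigma\sum_j|w_j|^{q/2}x_jZ_j,\qquad Y=\sum_jw_jx_j\big(1+\sqrt\lambda Z_j'\big).$$
We have $\|Y\|\le C|w|$, so (6) gives $\|Y\|^q\le C\sigma^{-2}\|X\|^\gamma\|X\|^q$. Hence there is a constant $c_1$ such that
$$\|X\|^\gamma\le c_1\sigma^2\quad\Longrightarrow\quad\|Y\|\le(q_0/8)\|X\| .$$

*Case 1: $\|X\|^\gamma>c_1\sigma^2$.* Here $(|a|\|X\|)^q=P/(\sigma^2\|X\|^\gamma)\le\tau^q/c_1$. Replace $a$ by $ua$. The residual moves by at most $\eta|a|\|X\|\le C\eta\tau$ in norm. The term $V$ does not increase, and $P$ is multiplied by $u^q\le1-q_0\eta$. Since $P=\sigma^4\tau^q$, inequality (3) follows from (2).

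*Case 2: $\|X\|^\gamma\le c_1\sigma^2$.* Replace $(a,b,w)$ by
$$\big(u^{-q/\gamma}a,\ u^{q/\gamma}b,\ u^{2/\gamma}w\big).$$
Since $2/\gamma=q/\gamma+1$, the new node value is $u^{q/\gamma}X_u$, where $X_u=\phi(b+W+uY)$. Moreover $\|X_u-X\|\le\eta\|Y\|$.

The new $r$ and $V$ are obtained from the old ones by keeping $a$ and replacing $X$ by $X_u$. As a function of $X$, the quantity $\sqrt V$ is a seminorm bounded by $|a|\sqrt{1+\lambda}\,\|X\|$. By Lemma 2c), both $r$ and $\sqrt V$ therefore move by at most $C\eta|a||w|\le C\eta\tau$. The new value of $P$ is
$$\sigma^2|a|^qu^q\|X_u\|^2\le(1-q_0\eta)(1+q_0\eta/8)^2P\le(1-q_0\eta/2)P .$$
This again gives (3). In both cases $|\theta'-\theta|\le C\eta|\theta|$, because $u\in[1/2,1]$. ∎

## Appendix E. Proof of Theorem 1

a) Choose $\omega$ so that the numbers $\omega\cdot x_i$ are distinct, and choose $n$ thresholds $-\beta_l$, one just below each of them. After ordering, the matrix with entries $\phi(\beta_l+\omega\cdot x_i)$ is triangular and invertible.

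Consider the $n$ nodes $(w,b)=m^{-1/2}(\omega,\beta_l)$. By (1),
$$\big\|\sqrt m\,X_l-\phi(\beta_l+\omega\cdot x)\big\|^2\le C(\sigma^2m^{\gamma/2}+\lambda)=C(\sqrt\kappa+\lambda).$$
If $\sqrt\kappa+\lambda\le c$, it follows that $\sqrt m\,\|X_l\|\le C$ and that $y=\sum_l\zeta_l\sqrt m\,M_l$ with $|\zeta_l|\le C$. Take $K=\lfloor m/n\rfloor$ copies of node $l$, with outer weights $\zeta_l\sqrt m/K$. Then $r=0$, and
$$\sum V_k\le C(\sqrt\kappa+\lambda)/m,\qquad\sum P_k\le C\sigma^2m^{-q/2}=C\sqrt\kappa/m .$$
So $L_m^*\le C(\sqrt\kappa+\lambda)/m$. For every $\theta$, Lemma 2a) and the Cauchy–Schwarz inequality give
$$\|f_\theta-y\|\le\|r\|+\sum_k\sqrt{V_k}\le\sqrt{(m+1)L(\theta)} .$$
This proves a).

b) and c) Index the minimizing sequence by $t$. The $\tau_k$ are bounded along it, since $P_k\le L$. Pass to a subsequence on which $\operatorname{Lip}f_\theta$ tends to its upper limit, the set of live nodes is fixed, and each $m\tau_k$ tends to a limit $T_k$.

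Let $\Delta_t=L-L_m^*$ and $\eta_t=\sqrt{\Delta_t}+1/t$. For large $t$ and a live node $k$, Lemmas 3 and 4 together with $L(\theta')\ge L_m^*$ give
$$c\sigma^4\tau_k^q\le C\tau_k/m+C\eta_t\tau_k^2+\Delta_t/\eta_t .$$
The last two terms tend to zero. Lemma 3 also gives $\sigma^4\tau_k^q\le C/m^2$. Multiplying both inequalities by $m^2$ and passing to the limit, we obtain
$$\kappa\,T_k^q\le C\min(T_k,1). \tag{8}$$
If $q>1$, then (8) gives $T_k\le(C/\kappa)^{1/(1-\gamma)}$. If $q\le1$, then $\min(T_k,1)\le T_k^q$, so (8) forces $T_k=0$ once $\kappa>C$. Finally, Lemma 2c) gives $\limsup\operatorname{Lip}f_\theta\le C\max_{k\text{ live}}T_k$, where an empty maximum is zero. ∎

## Appendix F. Proof of Corollary 1

Here constants depend on the compact set of inputs. Let $g(x)=\mathrm E(y\mid x)$. Let $\bar F(x)$ and $U(x)$ be the mean and variance of $F_\theta(x)$ over the noise. The fm-pelf exceeds the Bayes risk by
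$$\mathrm E(\bar F-g)^2+\mathrm EU .$$
By Lemma 1a), $g$ can be approximated in $L^2$ by a finite combination of the $G_{\beta,v}$. Realize each term by $K$ copies of the node in (5), scaled as in Appendix A. Letting $\varepsilon\to0$ and then $K\to\infty$ shows that the excess can be made arbitrarily small.

Along any sequence approaching the infimum, $\mathrm EU\to0$. Lemma 2b) and $q\le1$ give
$$U(x)\ge\sigma^2\sum_k|a_k|^q\,\mathrm EX_k(x)^2\ge c\sigma^4\Big(\sum_{k:\,\mu_k(x)\ge0}|a_k||w_k|\Big)^q .$$
A node with $\mu_k<0$ at both $x$ and $x'$ does not contribute to $f_\theta(x)-f_\theta(x')$. Hence
$$|f_\theta(x)-f_\theta(x')|\le C\sigma^{-4/q}\big(U(x)^{1/q}+U(x')^{1/q}\big).$$
For an independent copy $(x',y')$ of $(x,y)$, this difference tends to zero in probability. The ilf is at least
$$\operatorname{Var}(f_\theta(x)-y)=\tfrac12\mathrm E\big(f_\theta(x)-f_\theta(x')-y+y'\big)^2 .$$
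By Fatou's lemma, its lower limit is at least $\frac12\mathrm E(y-y')^2=\operatorname{Var}y$. ∎

## Appendix G. Proof of Theorem 2

The minimum in (4) exists because $L$ is continuous and nonnegative. Comparison with $\theta^{j-1}$ gives $|\theta^j-\theta^{j-1}|^2\le2h\,(L(\theta^{j-1})-L(\theta^j))$. Thus $L(\theta^j)$ is non-increasing, and for $I<J$,
$$\sum_{j=I+1}^J|\theta^j-\theta^{j-1}|\le\sqrt{2(J-I)h\,\big(L(\theta^I)-L(\theta^J)\big)} . \tag{9}$$
The Arzelà–Ascoli theorem, applied to the linear interpolants, now yields a gradient flow. Monotonicity of $L$ passes to the limit. Note also that Lemma 2c) with $q=1$ gives
$$\operatorname{Lip}f_\theta\le C\sigma^{-4}L(\theta). \tag{10}$$

a) Suppose that $L(\theta_{t_0})<c\sigma^8$. For small $h$ in the defining sequence, the same bound holds at $\theta^j$ for all $j\ge\lceil t_0/h\rceil$. We have $\|r\|+\sqrt{V_k}\le2\sqrt L$. If the constant in the threshold is small enough, (3) therefore gives, for a live node of $\theta^j$,
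$$L(\theta')\le L(\theta^j)-c'\eta\sigma^4\tau_k+O(\eta^2).$$
Use $\theta'$ as a competitor in (4), divide by $\eta$ and let $\eta\to0$. This yields $h\sigma^4\tau_k\le C|\theta^j||\theta^j-\theta^{j-1}|$. Summing over live nodes,
$$h\operatorname{Lip}f_{\theta^j}\le B\,|\theta^j|\,|\theta^j-\theta^{j-1}|,\qquad B=Cm\sigma^{-4}.$$
The sum of the right side up to time $T$ is at most $B(|\theta_0|+\ell_h)\ell_h$, where $\ell_h$ is the length of the discrete path. For $t_0<S<T$, splitting the path at time $S$ and using (9) gives
$$\limsup_{h\to0}\ell_h\le\ell:=\sqrt{2SL(\theta_0)}+\sqrt{2T\,(L(\theta_S)-L_\infty)},$$
where $L_\infty=\lim_tL(\theta_t)$.

The map $\theta\mapsto\operatorname{Lip}f_\theta$ is a supremum of continuous functions, so it is lower semicontinuous. Fatou's lemma gives $\int_{t_0}^T\operatorname{Lip}f_{\theta_t}\,dt\le B(|\theta_0|+\ell)\ell$. The integral over $[0,t_0]$ is finite by (10). Hence
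$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{Lip}f_{\theta_t}\,dt\le2B\,(L(\theta_S)-L_\infty).$$
Let $S\to\infty$.

b) By a), (10) and monotonicity, it suffices to show for each $\delta>0$ that $L(\theta_{t_0})\le3\delta$ with probability tending to one.

Lemma 1b) provides $n$ nodes with $r=0$ and $\sum P_l\le\delta$. Denote their outer weights by $a_l^*$ and their inner parameters by $\omega_l=(w_l,b_l)$. By continuity, there is a $\rho>0$ with the following property. Replace each node $l$ by any $N$ nodes with outer weight $a_l^*/N$ and inner parameters within $2\rho$ of $\omega_l$, and let $|b_0|\le\rho$. Then
$$L\le2\delta+C'/N, \tag{11}$$
with $C'$ independent of $N$. Here $q=1$ ensures that splitting a node into copies does not change $\sum P_k$.

Divide the $m$ nodes into $n$ groups of size $\lfloor m/n\rfloor$, ignoring any remainder. By the law of large numbers, there is a $c'>0$ such that, with probability tending to one, each group $l$ contains $N=\lfloor c'm\rfloor$ nodes initialized within $\rho$ of $\omega_l$. Let $\bar a$ equal $a_l^*/N$ on those nodes and zero elsewhere. Then $|\bar a|^2=O(1/m)$.

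Fix $t_1\in(0,t_0]$ with $4t_1\|y\|^2\le\rho^2$. Let $h\le t_1$ and $J=\lceil t_1/h\rceil$. Since $L(\theta_0)=\|y\|^2$, inequality (9) gives $|\theta^j-\theta^0|\le\rho$ for $j\le J$. So (11) applies to the network $\bar\theta^j$ obtained from $\theta^j$ by replacing its outer weights $a^j$ by $\bar a$.

For $q=1$, the loss is convex in $a$. The objective in (4) is thus $1/h$-strongly convex in $a$, and
$$L(\theta^j)+\frac{|\bar a-a^j|^2}{2h}\le L(\bar\theta^j)+\frac{|\bar a-a^{j-1}|^2}{2h}.$$
Sum over $j\le J$, and use monotonicity and $a^0=0$, to get
$$L(\theta^J)\le2\delta+\frac{C'}N+\frac{|\bar a|^2}{2t_1}.$$
For large $m$ this is at most $3\delta$, uniformly in $h$. Let $h\to0$. ∎

## Appendix H. Proof of Theorem 3

a) Form a chain with one node in each hidden layer. Its first node has the parameters used in (5). Each later node has bias zero and a single nonzero incoming weight $(\varepsilon^2/\sigma^2)^{1/q}$, from its predecessor. Each such weight satisfies $\tilde w/\varepsilon\to Z$ in $L^2$.

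By independence and positive homogeneity, the last node divided by $\varepsilon^H$ converges in $L^2$ to a variable $Q$. For $H=1$, it has the law of $\phi(\beta+s_vZ_1)$. For $H\ge2$, by the symmetry of the Gaussian, it has the law of
$$|\phi(\beta+s_vZ_1)|\cdot\prod_{l=2}^{H-1}|\phi(Z_l)|\cdot\phi(Z_H).$$
We have $\phi(u)=(1-\alpha)u_++\alpha u$, $|\phi(u)|=(1+\alpha)u_+-\alpha u$ and $\mathrm E\phi(Z)>0$. In both cases, $\mathrm EQ$ is therefore a positive multiple of $G_{\beta,v}$ plus a constant.

By Lemma 1a), we can write $y=b_0+\sum_{l=1}^n\zeta_l\,\mathrm EQ_l$ on the data. Use $K=\lfloor m/n\rfloor$ disjoint copies of chain $l$, with outer weights $\zeta_l/(K\varepsilon^H)$. The chains are independent, so (2) applies to their last nodes. As $\varepsilon\to0$, we have $r\to0$, $\sum P_k=O(\varepsilon^{H\gamma})$ and $\limsup\sum V_k\le C/K$.

b) Let $X_k^{(l)}$ be node $k$ of layer $l$, with $X_j^{(0)}=x_j$. Since $|\phi(u)|\ge\alpha|u|$, conditioning on the preceding layer gives
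$$\|X_k^{(l)}\|^2\ge\alpha^2\sigma^2\sum_j|w_{jk}^{(l)}|^q\,\|X_j^{(l-1)}\|^2,\qquad L\ge\sigma^2\sum_k|a_k|^q\,\|X_k^{(H)}\|^2 .$$
Let $w_\pi$ be the product of the weights along an input–output path $\pi$. Iterating these inequalities gives $L\ge c\sigma^{2H+2}\sum_\pi|w_\pi|^q$.

Since $\phi$ is 1-Lipschitz, the Lipschitz constant of $f_\theta$ is at most the path norm $\sum_\pi|w_\pi|$ of [13]. There are $pm^H$ paths. Hölder's inequality for $q>1$, and subadditivity for $q\le1$, give
$$\Big(\sum_\pi|w_\pi|\Big)^q\le(pm^H)^{(1-\gamma)_+}\sum_\pi|w_\pi|^q\le CmL/\kappa_H .$$

c) Set all biases to zero. Let all first-layer weights equal $g_1>0$, and let all weights of layer $l=2,\dots,H+1$ equal $g_l/m>0$. Put
$$\nu_1=\sigma^2g_1^{-\gamma},\qquad\nu_l=\sigma^2m^{\gamma-1}g_l^{-\gamma}\ \ (l\ge2),\qquad\nu=\kappa_H^{1/(H+1)} .$$
By hypothesis, $\nu$ decays as a negative power of $m$. Choose the $g_l$ so that $\nu_1=\dots=\nu_H=\nu$ and $\nu_{H+1}=\nu/m$. Multiplying these equations gives $\prod_lg_l=1$, so $f_\theta(x)=x$ for $x>0$.

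Divide the noisy pre-activations of layer $l$ by $g_1\cdots g_lx$. In law, the results satisfy
$$U_k^{(l)}=A_{l-1}+\sqrt{\nu_l}\,B_{l-1}Z_k^{(l)},$$
where $A_0=B_0=1$, $A_l=\frac1m\sum_k\phi(U_k^{(l)})$ and $B_l^2=\frac1m\sum_k\phi(U_k^{(l)})^2$. The output is $F_\theta(x)=xU^{(H+1)}$.

Let $\Omega$ be the event that $|Z_k^{(l)}|\le\nu^{-1/4}$ at all hidden nodes. For large $m$, induction shows that on $\Omega$ we have $|U_k^{(l)}-1|\le2l\nu^{1/4}\le1/2$ for $l\le H$. On this event $\phi$ acts as the identity and $B_l\le2$. Consequently,
$$|U^{(H+1)}-1|\le2\sqrt\nu\sum_{l=1}^H\Big|\frac1m\sum_kZ_k^{(l)}\Big|+2\sqrt{\nu/m}\;|Z^{(H+1)}|\qquad\text{on }\Omega .$$
So $\Omega$ contributes $O(\nu/m)$ to the loss.

The complement of $\Omega$ has probability at most $2Hm\exp(-\nu^{-1/2}/2)$, which decays faster than any power of $m$. Since $|A_l|\le B_l$ and $B_l^4\le\frac1m\sum_k(U_k^{(l)})^4$, induction bounds $\mathrm E(U^{(H+1)})^4$ uniformly for large $m$. By the Cauchy–Schwarz inequality, the complement contributes $o(1/m)$. Hence $L=o(1/m)$. ∎
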